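# Uniform Consistency of Lipschitz Least Squares: A Level Set Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Gamarnik, and Tsitsiklis proved that least squares regression under a Lipschitz constraint converges uniformly and almost surely, with an exponential bound on the probability of a given error. We prove their theorem by a short counting argument. If the error were large at some point, the number of observations in its level sets would grow geometrically and exceed the sample size. The proof uses no covering or compactness of a function class, no uniform law of large numbers, and no passage from the $L_2$ norm to the maximum norm. Its one probability estimate is Hoeffding's inequality for the noise in a cell of a fixed grid.

**Keywords:** nonparametric regression, Lipschitz constraint, uniform consistency, level sets

## 1. Introduction

Lipschitz regression seeks to recover a function $f$ from independent observations $(X_1,Y_1),\ldots,(X_n,Y_n)$ of the model

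$$Y=f(X)+\psi,\qquad E[\psi\mid X]=0, \tag{1}$$

given only an upper bound $K$ on the Lipschitz constant of $f$. Bertsimas, Gamarnik, and Tsitsiklis (1999) studied the least squares fit $\hat f^n$ under this constraint. Their main result, Theorem 2 of that paper, says that $\|\hat f^n-f\|_\infty\to0$ almost surely, and that the probability of exceeding any fixed error is exponentially small in $n$.

Earlier proofs of such results follow two routes. The first treats the estimator as an empirical risk minimizer and has three stages:

- approximate the class of bounded $K$-Lipschitz functions by a finite set;
- deduce a uniform law of large numbers, and from it a bound on the $L_2$ error;
- convert that bound into one on the maximum error.

The original proof takes this route, using Kolmogorov and Tihomirov (1961) for the first stage and Lee, Bartlett, and Williamson (1996) for the second. See van de Geer (1987) for the general theory. The simplest earlier argument we know is the standard variant in the manner of Wald (1949), which uses the Arzelà–Ascoli theorem and Hoeffding's inequality instead. It keeps all three stages. One can also obtain the uniform law by partitioning the domain, as in Dudley (1969), but the last two stages remain.

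The second route perturbs the fit near a point of large error and bounds the noise uniformly over a class of perturbations. It was developed for this estimator by Schmidt-Hieber and Zamolodtchikov (2024) in one dimension and by Peng (2026) in all dimensions. It gives sharp rates, with considerably longer proofs. Sharp $L_2$ rates were obtained by Wang (2026).

This paper does three things.

1. In Section 2, we read off from the quadratic program that the noise averages at least $t$ over the observations at which $\hat f^n-f$ exceeds $t$.
2. In Section 3, we deduce the full theorem without any of the three stages above. Over a union of grid cells of side $1/m$, the noise averages nearly zero. So completing a high level set to a union of cells must multiply its number of observations by a fixed factor. Doing so lowers the level by only $O(1/m)$, and can therefore be repeated on the order of $m$ times. This is impossible for large $m$, because a single cell already holds a fraction of the sample of order at least $m^{-d}$.
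3. In Section 4, we make the constants explicit. The factor in front of the exponential is polynomial in $1/\epsilon$, whereas in the original proof it is exponential.

Both ingredients have precedents. The inequality of Section 2 is a Lipschitz analogue of the level set inequalities of isotonic regression (Robertson, Wright, and Dykstra, 1988). It is proved by shifting some of the fitted values, just as Bertsimas et al. shift all of them in their Theorem 1. Iterating an expansion inequality until a set becomes too large is familiar from graph theory (see Alon and Milman, 1985). To our knowledge, these two ideas have not previously been combined to prove this theorem.

## 2. The estimator and its level sets

Let $X_i\in[0,1]^d$. Lipschitz constants refer to the maximum norm on $\mathbb R^d$. We assume throughout that $f$ has Lipschitz constant $K_0\le K$, where $K>0$. The estimator of Bertsimas et al. (1999) is computed as follows.

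*Regression algorithm*

*Step 1.* Let $\hat f_1,\ldots,\hat f_n$ solve

$$\begin{aligned}&\text{minimize}&&\sum_{i=1}^n(Y_i-\hat f_i)^2\\ &\text{subject to}&&\hat f_j-\hat f_i\le K\|X_j-X_i\|_\infty,\qquad i,j=1,\ldots,n.\end{aligned} \tag{2}$$

*Step 2.* Set $\hat f^n(x)=\max_i\{\hat f_i-K\|x-X_i\|_\infty\}$.

Step 2 is the extension of McShane (1934). It is $K$-Lipschitz, being a maximum of $K$-Lipschitz functions, and the constraints give $\hat f^n(X_i)=\hat f_i$. We use no other property of it. Write

$$g=\hat f^n-f,\qquad \psi_i=Y_i-f(X_i).$$

Then $g$ is $2K$-Lipschitz, and $Y_i-\hat f_i=\psi_i-g(X_i)$.

**Proposition 1.** *For every $t\in\mathbb R$, the set $A=\{i: g(X_i)>t\}$ satisfies*

$$\sum_{i\in A}\psi_i\ge t\,|A|.$$

*The same holds with $g$ and $\psi_i$ replaced by $-g$ and $-\psi_i$.*

**Proof:** Subtract $s>0$ from each $\hat f_i$ with $i\in A$. The difference $\hat f_j-\hat f_i$ increases only if $i\in A$ and $j\notin A$. For such a pair we have $g(X_j)<g(X_i)$, and hence

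$$\hat f_j-\hat f_i<f(X_j)-f(X_i)\le K\|X_j-X_i\|_\infty .$$

These constraints are slack, so the new values are feasible for small $s$. By optimality, the derivative of the objective at $s=0$ is nonnegative. This derivative is $2\sum_{i\in A}(\psi_i-g(X_i))$, which gives the claim. For the second assertion, note that the values $-\hat f_i$ solve (2) for the responses $-Y_i$, and apply the same argument with $-f$ in place of $f$. □

## 3. Uniform convergence: A counting proof

**Theorem 1** (Bertsimas, Gamarnik, and Tsitsiklis, 1999). *Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ with values in $[0,1]^d\times[0,1]$. Assume that $X$ has a density bounded below by $\beta>0$ on $[0,1]^d$, and that $f(x)=E[Y\mid X=x]$ has Lipschitz constant $K_0$. Let $\hat f^n$ be computed with a constant $K>0$ satisfying $K\ge K_0$. Then:*

1. *$\|\hat f^n-f\|_\infty\to0$ with probability one.*
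2. *For each $\epsilon>0$ there are $\gamma_1(\epsilon),\gamma_2(\epsilon)>0$ such that*

$$\Pr\{\|\hat f^n-f\|_\infty>\epsilon\}\le\gamma_1(\epsilon)e^{-\gamma_2(\epsilon)n}\qquad\text{for all }n\ge1.$$

*Remarks.*

1. The hypotheses are the original ones. In particular, $K=K_0$ is allowed, the density need not be bounded above, and the law of the noise may depend on $X$. Our constants depend only on $\epsilon,d,K,\beta$.
2. Besides the Borel–Cantelli lemma, we quote only the following inequality of Hoeffding (1963). If $W_1,\ldots,W_n$ are i.i.d. with values in an interval of length 2, and $\eta>0$, then $\Pr\{\sum_iW_i\le n(E[W_1]-\eta)\}\le e^{-\eta^2n/2}$.

**Proof:** We may assume $\epsilon\le1$. Put $\delta=\epsilon/3$ and $\rho=(1+2\delta)/(1+\delta)>1$. For a positive integer $r$, let

$$m=\lceil 2Kr/\delta\rceil,\qquad \eta=\frac{\delta\beta}{2m^d}.$$

Since $\eta$ decreases only polynomially in $r$, we can fix $r$ so that

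$$\eta\rho^r>2. \tag{3}$$

Partition $[0,1]^d$ into $m^d$ cubical cells of side $1/m$. On each cell, $g$ varies by at most $2K/m\le\delta/r$.

*The noise in a cell.* Call the sample *balanced* if, for every cell $C$ and both signs,

$$\sum_{i:\,X_i\in C}(\delta\pm\psi_i)\ge\eta n. \tag{4}$$

We have $|\psi_i|\le1$ and $E[\psi_i\mid X_i]=0$. So the variables $(\delta\pm\psi_i)\mathbf 1\{X_i\in C\}$ lie in $[\delta-1,\delta+1]$ and have mean $\delta\Pr\{X\in C\}\ge2\eta$. Hoeffding's inequality gives

$$\Pr\{\text{the sample is not balanced}\}\le 2m^de^{-\eta^2n/2}. \tag{5}$$

*The count.* Suppose that the sample is balanced and that $g(x_0)>3\delta$ for some $x_0\in[0,1]^d$. Define

$$t_j=3\delta-j\delta/r,\qquad A_j=\{i:g(X_i)>t_j\}.$$

For $0\le j\le r$, consider the cells that contain a point at which $g>t_j$. There is at least one, namely the cell of $x_0$. Let $B_j$ be the set of indices of all observations in these cells. Since $g$ varies by at most $\delta/r$ on a cell,

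$$A_j\subseteq B_j\subseteq A_{j+1}.$$

Therefore

$$(1+2\delta)|A_j|\;\le\;\sum_{i\in A_j}(1+\psi_i)\;\le\;\sum_{i\in B_j}(1+\psi_i)\;\le\;(1+\delta)|A_{j+1}|-\eta n. \tag{6}$$

The first inequality is Proposition 1, since $t_j\ge2\delta$. The second holds because $1+\psi_i\ge0$. The third follows by summing (4), with the minus sign, over the chosen cells, and using $|B_j|\le|A_{j+1}|$.

For $j=0$, inequality (6) gives $|A_1|\ge\eta n/2$. For $j=1,\ldots,r$, it gives $|A_{j+1}|\ge\rho|A_j|$. By (3),

$$|A_{r+1}|\ge\rho^r\eta n/2>n,$$

which is impossible.

Thus a balanced sample has $g\le3\delta=\epsilon$ everywhere. The same count, applied to $-g$ and $-\psi_i$, gives $g\ge-\epsilon$. Hence (5) proves part 2, with $\gamma_1=2m^d$ and $\gamma_2=\eta^2/2$. This bound is summable in $n$, so the Borel–Cantelli lemma, applied for $\epsilon=1,\frac12,\frac13,\ldots$, gives part 1. □

## 4. Extensions

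The proof of Theorem 1 is now complete. The same count also yields a rate of convergence, once we choose $r$ explicitly and estimate the probability of (4) more carefully.

**Proposition 2.** *Under the assumptions of Theorem 1, there is a constant $c=c(d,K,\beta)$ such that, for $0<\epsilon\le1$ and $n\ge1$,*

$$\Pr\{\|\hat f^n-f\|_\infty>\epsilon\}\le Me^{-\epsilon^2n/M},\qquad\text{where } M=c\left(\frac{\log(3/\epsilon)}{\epsilon^2}\right)^d. \tag{7}$$

*Consequently, with probability one,*

$$\|\hat f^n-f\|_\infty=O\!\left(n^{-1/(2d+2)}\sqrt{\log n}\right).$$

The proof is in the Appendix.

Up to logarithmic factors, (7) becomes nontrivial at sample sizes of order $\epsilon^{-(2d+2)}$. The original bound, obtained by combining Proposition 5 and Lemma 1 of Bertsimas et al. (1999), has $\log\gamma_1$ of order $\epsilon^{-d(d+2)}$ and $\gamma_2$ of order $\epsilon^{3(d+2)/2}$. Its $\gamma_2$ is of larger order than ours when $d\ge2$, but it becomes nontrivial only at sample sizes of order $\epsilon^{-(d+2)(d+3/2)}$.

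We do not claim that our rate is sharp. For sharp rates, under their respective assumptions, see Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026).

## 5. Conclusions

Uniform consistency of Lipschitz least squares follows from one feasible perturbation of the quadratic program, one scalar concentration inequality, and the count (6). The size of the class of Lipschitz functions plays no role. What matters is that the probability of a grid cell is at least a fixed power of its side length, up to a constant.

The feasibility of the perturbation in Proposition 1 does not depend on the objective function. It would therefore be natural to try the same argument on the Lipschitz-constrained maximum likelihood estimators that Bertsimas et al. also proposed.

## Appendix

**Proof of Proposition 2:** We keep the notation of Section 3, so that $\delta=\epsilon/3\le1/3$.

We first choose $r$. Let $L=\log(1/\delta)$, so that $1<L\le1/\delta$, and take $r=\lceil aL/\delta\rceil$ with $a\ge6d+2$. Since $\log\rho\ge\delta/(1+2\delta)\ge\delta/2$, we have $\rho^r\ge\delta^{-a/2}$. Also,

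$$m\le(4K+1)aL\delta^{-2}\le(4K+1)a\delta^{-3}. \tag{A.1}$$

It follows that

$$\eta\rho^r\ge\frac{\beta\,\delta^{3d+1-a/2}}{2(4K+1)^da^d}\ge\frac{\beta\,3^{a/2-3d-1}}{2(4K+1)^da^d}.$$

Thus (3) holds for a value of $a$ depending only on $d,K,\beta$.

Next we sharpen (5). Hoeffding's lemma (Hoeffding, 1963) states that a zero-mean variable $V$ with values in an interval of length 1 satisfies $E[e^{sV}]\le e^{s^2/8}$ for all real $s$. It applies to $\psi$ conditionally on $X$. For $W=(\delta\pm\psi)\mathbf 1\{X\in C\}$, we obtain

$$E[e^{-\delta W}]\le1-\Pr\{X\in C\}\left(1-e^{-7\delta^2/8}\right)\le1-\tfrac34\delta^2\beta m^{-d}\le e^{-3\delta\eta/2}.$$

The middle step uses $1-e^{-u}\ge u-u^2/2$ and $\delta\le1/3$. By Markov's inequality and independence, each inequality in (4) fails with probability at most $e^{\delta\eta n}e^{-3\delta\eta n/2}=e^{-\delta\eta n/2}$. Since a balanced sample has $\|g\|_\infty\le\epsilon$,

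$$\Pr\{\|g\|_\infty>\epsilon\}\le2m^d\exp\left(-\frac{\beta\epsilon^2n}{36m^d}\right).$$

Together with the first inequality of (A.1), this proves (7).

Finally, take $\epsilon=b\,n^{-1/(2d+2)}\sqrt{\log n}$, where $b^{2d+2}=3c$. For all large $n$ we have $\epsilon\le1$, $\log(3/\epsilon)\le\log n$, and $M\le n$. Then $\epsilon^2n/M\ge3\log n$, so the right-hand side of (7) is at most $n^{-2}$. The Borel–Cantelli lemma gives the stated rate. □
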